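# The Cost of Learning Thresholds with Clamped Target Feedback and Local Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with local plasticity can approximate very general learning algorithms, even if feedback only clamps each plastic neuron to a function of the target. We show that at bounded depth this generality requires exponentially many synapses, and that the cost already arises in learning a threshold on $\{0,\dots,n\}$ online. Consider a network with $L$ plastic layers, Hebb's or Oja's rule, and lifetime $T\ge 2n$. Let $K$ bound its weights, updates, sensitivities and cumulative decay factors, and call an output more than $1/3$ from the label an error. Layers of $O(n^{1/L})$ plastic synapses suffice to make only $O(L+\log n)$ errors. If the layers are smaller by a factor of order $L^2\log(TK)$, some noiseless stream forces $\Omega(T/n)$ errors, whatever the initialization, feedback weights and nonplastic circuitry. In contrast, two plastic synapses make at most $\log_2 n$ errors when feedback carries the prediction error. With smaller exponents, exponential lower bounds at fixed depth also hold for gated forgetting and for a task distribution fixed before meta-training.

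## 1 Introduction

A synapse that follows a local rule learns about a task only through the activity of the two neurons it connects. Lindsey and Litwin-Kumar [1] proposed to meta-learn feedback pathways that make this activity informative, a framework they call feedback and local plasticity (FLP). They supported it with experiments and a universality theorem.

Their universality construction and their classification experiments use a particularly simple form of feedback. The signal is the raw target, and it overwrites the activity of each postsynaptic neuron in a plastic layer. We call such networks *clamped*. They never compare a prediction with a target, so their universality suggests that error signals may be dispensable. However, the construction uses $J^2$ plastic layers for $J$ possible inputs. It leaves open whether a task that needs little memory can always be learned by a small, shallow clamped network.

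We show that the answer is no. A learner can identify a threshold by remembering two numbers, the largest negative example and the smallest positive one. For a clamped network, the *product* of the sizes of the plastic layers must be about the number of possible inputs, up to a precision factor per layer. Below that size, an adversary can force errors at a steady rate throughout the lifetime.

## 2 Related Work

The universality theorem of [1] adapts one of Finn and Levine [2] for gradient-based meta-learning. Neither gives a lower bound on size. Baldi and Sadowski [3] argue that deep local learning needs a channel that delivers target information to deep synapses. Our networks have such a channel, and the obstruction is of a different kind.

Clamped networks are stacks of linear recurrences, whose limitations have been studied in sequence modeling. Merrill et al. [4] compare linear and nonlinear recurrences through complexity classes. Kozachinskiy et al. [5] separate them unconditionally at one layer. The closest multilayer result is due to Zubić et al. [6]. They show that $L$ linear recurrent layers need large states to compose $L+3$ tabulated functions, a task that becomes easy with $L+4$ layers. We borrow their idea of summarizing a block of inputs layer by layer. Their communication model cannot show that thresholds are hard, since it allows a block to be summarized by its two extreme examples. We use the additive structure of the summaries, and obtain one task that is hard at every fixed depth.

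Tradeoffs of the form $n^{1/L}$ are known for finding a nonzero coordinate with $L$ rounds of deterministic linear queries [7, 8]. Assadi et al. [9] prove a related tradeoff for finding the minimum of a set difference. Our upper bound uses the multiway search from this literature, and our fixed-distribution bound uses the ideas of augmented indexing and round elimination [9, 10]. Those results concern a single answer about a fixed input. A plastic network can change its measurements after every example, may err many times, and sees the correct label after each error. Our proofs must keep that label hidden each time it is revealed.

## 3 Contributions

First, we determine the number of plastic synapses per layer that a clamped network needs to learn thresholds on worst-case streams, at every depth, up to a factor $O(L^2\log(TK))$. Second, we show that this cost disappears if feedback carries errors, if postsynaptic neurons are left unclamped, or if a readout is trained by gradient descent. Third, we extend the lower bound, with weaker exponents, to gated plasticity and to a fixed task distribution. The results use no complexity assumptions and allow exact real arithmetic.

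## 4 Model

Logarithms are base 2, $[r]=\{1,\dots,r\}$, and $\|\cdot\|$ is the maximum norm.

### 4.1 Online threshold learning

A lifetime is a stream of $T\ge2$ examples $(x_t,y_t)$ with $x_t\in\{0,\dots,n\}$. The stream is *realizable* if there is a $\theta\in\{0,\dots,n-1\}$ with $y_t=\mathbb 1[x_t>\theta]$ for all $t$. The network sees $x_t$, outputs $\hat y_t$, and then receives $y_t$. It makes an *error* if $|\hat y_t-y_t|>1/3$. Each error costs more than $1/9$ in squared loss.

Our lower bounds allow any encoding of the input. Our constructions receive it in binary.

### 4.2 Clamped networks

A synapse with presynaptic activity $a$ and postsynaptic activity $b$ follows Hebb's rule, $w\leftarrow w+\alpha ab$, or Oja's rule [11], $w\leftarrow w+\alpha(ab-b^2w)$. The coefficient $\alpha$ may differ between synapses, and a synapse is plastic if $\alpha\ne0$.

In a clamped layer, $b$ is a function of $y$ alone. This is target feedback with $\beta=1$ in the notation of [1]. The activity $a$ depends on the input and the earlier layers, and also on $y$ if it is measured after feedback. Write $w_i\in\mathbb R^{N_i}$ for the plastic weights of the $i$th plastic layer. Both rules take the form

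$$
\hat y_t=F(w^t,x_t),\qquad w_i^{t+1}=\lambda_i(y_t)\odot w_i^t+G_i(w_{<i}^t,x_t,y_t),\qquad i\in[L].\tag{1}
$$

Here $\odot$ is the elementwise product. The decay factor $\lambda$ is $1$ for Hebb's rule and $1-\alpha b^2$ for Oja's rule.

We call any system (1) with a fixed initial state a *clamped network*. Thus arbitrary nonplastic circuits may appear before, between and after the plastic layers, and in the feedback pathway.

A *gated network* is defined in the same way, except that the decay factor is a function $\lambda_i(w_{<i},x,y)\in[0,1]^{N_i}$. This is the elementwise recurrence used in selective state-space layers [12].

### 4.3 Scale

A real number can store unlimited information, so some regularity is needed. A clamped network has *scale* $K\ge2$ over lifetime $T$ if the following hold on the states reached by realizable streams of length at most $T$:

- the weights and the values of $G_i$ have norm at most $K$;
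- $F$ and $G_i$ are $K$-Lipschitz in the weights;
- $\|\lambda_i(y)\|^T\le K$.

For a gated network, the last condition is replaced by the requirement that $\lambda_i$ be $K$-Lipschitz in the weights. Our bounds involve $K$ only through

$$p=\lceil (L+3)\log(2TK^2)\rceil .$$

The decay condition always holds for Hebb's rule, and it holds for Oja's rule when $0\le\alpha b^2\le2$. In these cases, a ReLU network of polynomial size whose inputs and parameters stay exponentially bounded has polynomial $\log K$.

## 5 Results

### 5.1 Small clamped networks keep making errors

**Theorem 1.** Consider a clamped network with layer sizes $N_1,\dots,N_L$ and scale $K$ over lifetime $T$. Let

$$R=\prod_{i=1}^L(16LpN_i).$$

If $R<n$, some realizable stream of length $T$ causes at least $\frac14\lfloor T/(2R)\rfloor$ errors. The same holds for gated networks with $R=\prod_i(64LpN_i)^2$.

**Proof.** See Appendices A and B.

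One threshold labels the entire stream. In fact, all the errors counted in the proof occur on the same input, whose label is revealed each time.

### 5.2 The exponent is optimal at every depth

**Theorem 2.** Let $r_1,\dots,r_L\ge2$ be integers with $\prod_i r_i>n$. For either Hebb's or Oja's rule and every $T$, there is a clamped ReLU FLP network with $N_i=2r_i+2$ and scale $8T$ that makes at most $\sum_i(2+\log r_i)$ errors on every realizable stream of length $T$. Its total size is polynomial in $\sum_i r_i$ and $\log n$.

**Proof.** See Appendix C.

Taking $r_i=\lceil(n+1)^{1/L}\rceil$ gives $O(n^{1/L})$ plastic synapses per layer and at most $3L+\log(n+1)$ errors. By Theorem 1, layers smaller than $n^{1/L}/(16Lp)$ incur at least $T/(16n)$ errors on some stream whenever $T\ge2n$.

### 5.3 Two synapses suffice outside the clamped regime

**Proposition 3.** The following guarantees hold on realizable streams of any length.

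(a) An FLP network with error feedback, Oja's rule and two plastic synapses makes at most $\log n$ errors.

(b) So does an FLP network with target feedback, Hebb's rule and two plastic synapses, if its postsynaptic neurons are unclamped and presynaptic activity is measured after feedback.

(c) For $n=2^d-1$, there is a fixed feature map of dimension $O(d^3)$ on which a linear readout, trained by online gradient descent on the hinge loss, makes $O(d^2)$ errors.

**Proof.** See Appendix C.

The cost in Theorem 1 therefore comes from the combination of target feedback and clamping. Removing either one eliminates it.

### 5.4 Meta-training on the hard distribution does not remove the gap

The stream in Theorem 1 depends on the network. In meta-learning, the task distribution comes first and the network is optimized for it. A lower bound holds in that order too.

**Theorem 4.** Let $L,S,M$ be positive integers with $R=(16L^2SM)^{2^L-1}<n$, and let $T=2MR$. There is a distribution on realizable streams of length $T$, depending only on $n,L,S,M$, with the following property. Every clamped network with $L$ plastic layers, scale $K$ over lifetime $T$, and $pN_i\le S$ for all $i$ makes at least $M/4$ errors in expectation.

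**Proof.** See Appendix D.

For fixed $L$, both $S$ and $M$ can be as large as $n^{\Omega(1)}$. If they are instead polylogarithmic in $n$, so is the lifetime. By averaging, the theorem also covers randomly initialized networks that satisfy its hypotheses.

## 6 Analysis

### 6.1 Uninformative examples can cancel informative ones

The idea behind Theorem 1 is as follows. A clamped layer adds an increment for each example, and it cannot consult its own weights to decide whether the example is new. Divide the domain into intervals, and consider the sums of increments obtainable from negative examples in the first $j$ intervals. This set grows with $j$, but a small layer does not allow it to grow substantially many times. For most $j$, the effect of an example in interval $j$ can therefore be offset by negative examples to its left or positive examples to its right.

These extra examples agree with every threshold inside interval $j$, so an adversary can insert them freely. The first layer then retains nothing about where the threshold lies within that interval. Repeating the argument inside the interval neutralizes the second layer, and so on.

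### 6.2 Halfspaces require nearly linear plastic depth

Read $x\in\{0,1\}^d$ as a binary integer, so that $n=2^d-1$ and every threshold is a halfspace. Suppose a clamped network of scale $K$ makes at most $M$ errors on every halfspace-labeled stream of length $8(M+1)n$. Theorem 1 forces $R\ge n$, so

$$\max_i N_i\ \ge\ \frac{(2^d-1)^{1/L}}{16Lp}.$$

If $\log K$ and $\log M$ are polynomial in $d$, a network with two plastic layers needs $2^{d/2}/\mathrm{poly}(d)$ plastic synapses. Under the same conditions, polynomially many synapses require $L=\Omega(d/\log d)$. For thresholds, Theorem 2 attains this depth with $r_i=d$.

### 6.3 Dependence on scale is necessary

Let one weight accumulate $(T+1)^x$ over negative examples, and let another accumulate $(T+1)^{n-x}$ over positive examples. These two weights determine the two extreme examples, and their updates have the form (1). Here $\log K$ is of order $n\log T$. A lower bound for the class (1) must therefore account for dynamic range as well as synapse count.

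## 7 Discussion

Clamped networks can represent a rich family of learning algorithms, but at bounded depth they cannot represent even threshold learning compactly. An error signal tells a synapse which examples to ignore. For thresholds, this is worth an exponential factor in plastic memory.

### 7.1 Extensions

The exponent $1/L$ is tight for clamped networks on worst-case streams. We do not know whether the exponent $1/(2L)$ for gated networks, or $1/(2^L-1)$ for a fixed distribution, is tight. Our proofs also do not cover recurrences that mix the weights within a layer, such as the delta rule.

### 7.2 Relation to experiments and biology

The bounds are asymptotic, and the hard streams are not i.i.d. They do not conflict with the success of clamped networks on the 25-example episodes of [1]. They do not apply to that paper's regression networks, which use error feedback. They bear on the goal, raised there, of scaling FLP to long lifetimes. In that regime they suggest a role for error signals that is separate from approximating gradients: protecting limited memory from redundant experience.

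## A Appendix: From Networks to Layered Sketches

We first replace the real-valued network by a discrete object.

Fix positive integers $r_1,\dots,r_D,M$ and let $R=\prod_i r_i$. Divide a stream of length $2RM$ into consecutive pairs, called *level-0 blocks*. The stream is *paired* if each pair contains both labels. A *level-$i$ block* consists of $r_i$ consecutive level-$(i-1)$ blocks, called its *slots*. The $M$ level-$D$ blocks are called *epochs*.

A *layered sketch* with sizes $S_1,\dots,S_D$ operates on paired streams as follows.

- Each level-$i$ block, for $i\ge1$, has a *summary* $\sum_s h_s$, where $s$ ranges over its slots. The integer vector $h_s$ is a function of the examples in $s$ and of the summaries of levels below $i$ in the current and earlier epochs. The function may vary with $s$.
- This sum takes at most $2^{S_i}$ values as the arguments of the $h_s$ vary freely.
- The sketch guesses each label from the time, the current input, the earlier examples of the current epoch, and all summaries from earlier epochs.

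**Lemma 5.** Suppose $2RM\le T$. A clamped network of scale $K$ yields a layered sketch with $D=L$ and $S_i=pN_i$. A gated network of scale $K$ yields one with $D=2L$ and $S_{2i-1}=S_{2i}=2pN_i$. On realizable paired streams, each wrong guess of the sketch is an error of the network.

**Proof.** Extend $F$, $G_i$ and any gates from the reachable states to all weights. To do so, replace each coordinate $f$ by $\inf_{w'}(f(w')+K\|w-w'\|)$, with $w'$ ranging over reachable states, and clip $G_i$ and the gates to their allowed ranges. The bounds on these functions now hold everywhere. Put $Q=TK^2$ and $\delta=(2Q)^{-L-1}$.

*Clamped networks.* We define approximate trajectories $\hat w_i$, with the true initial values, by induction on $i$. Within a level-$i$ block $B$, run (1) with $\hat w_{<i}$ in place of $w_{<i}$. The value at the end of $B$ would be

$$
\Lambda_B\odot\hat w_i^{\rm start}+\sum_s v_s,\qquad v_s=\sum_{t\in s}\Big(\prod_{t'\in B,\ t'>t}\lambda_i(y_{t'})\Big)\odot G_i(\hat w_{<i}^t,x_t,y_t),
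$$

where $\Lambda_B$ is the product of the decay factors over $B$. Set $h_s=\lfloor v_s/\delta\rfloor$, and define the value at the end of $B$ by replacing each $v_s$ with $\delta h_s$.

Every pair contributes the decay $\lambda_i(0)\odot\lambda_i(1)$, so the decay across whole slots does not depend on the stream. Hence earlier summaries determine $\hat w_{\le i}$ at each boundary of a level-$i$ block. Inside such a block, $\hat w_{\le i}$ is determined by its starting value and the examples seen since. Applying these two facts at level $i-1$ shows that $h_s$ has the required form. Applying them at level $L$ shows that $\mathbb 1[F(\hat w^t,x_t)>1/2]$ is a permitted guess.

Products of decay factors have norm at most $K$. For all arguments, therefore,

$$\Big\|\sum_s h_s\Big\|\le Q/\delta+T\le(2Q)^{L+2}.$$

Each coordinate takes at most $(2Q)^{L+3}\le2^p$ values.

Let $\epsilon_i=\max_t\|\hat w^t_{\le i}-w^t_{\le i}\|$, with $\epsilon_0=0$. Layer $i$ receives at most $T$ perturbations of size $K\epsilon_{i-1}$ and at most $T$ rounding errors of size $\delta$. Each is amplified by at most $K$. Thus

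$$\epsilon_i+\delta\le2Q(\epsilon_{i-1}+\delta).\tag{2}$$

The two outputs differ by at most $K\epsilon_L\le K/(2Q)\le1/8$. If the network is within $1/3$ of the label, the guess is correct.

*Gated networks.* Replace each coordinate of $\lambda_i(\hat w^t_{<i},x_t,y_t)$ by a number $(1-\delta)^k$ within $\delta$ of it, with $k\in\{0,\dots,\lceil\delta^{-2}\rceil\}$. This is possible because consecutive powers differ by at most $\delta$ and the last is at most $\delta$.

At level $2i-1$, a slot contributes the sum of these exponent vectors over its time steps. At level $2i$, use the construction above with the rounded gates. The decay across whole slots is now determined by the level-$(2i-1)$ summaries, so the contributions and guesses again have the required form. Each coordinate of an exponent sum takes at most $T\lceil\delta^{-2}\rceil+1\le2^{2p}$ values.

The rounded gates lie in $[0,1]$ and are within $\delta+K\epsilon_{i-1}$ of the true ones. Since the true weights are bounded by $K$, the deviation in layer $i$ is at most

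$$T\big[K(\delta+K\epsilon_{i-1})+K\epsilon_{i-1}+\delta\big]\le\tfrac32Q(\epsilon_{i-1}+\delta).$$

So (2) holds again. ∎

## B Appendix: Proof of the Worst-Case Bound

**Lemma 6.** If $r_i\ge16DS_i$ for all $i$ and $R<n$, every layered sketch makes at least $M/4$ wrong guesses on some realizable paired stream.

Theorem 1 follows from Lemmas 5 and 6. Take $r_i=16DS_i$ and $M=\lfloor T/(2R)\rfloor$, and pad the stream with copies of $(0,0)$. If $M=0$, there is nothing to prove.

**Proof.** Split $J^0=[R]$ into $r_1$ equal consecutive intervals, split each of those into $r_2$, and continue down to single points. Draw $x^\star$ uniformly from $[R]$. Let $J^i$ be its interval at depth $i$, and let $j_i\in[r_i]$ be the position of $J^i$ within $J^{i-1}$. The digits $j_i$ are independent and uniform.

For each level-$i$ block $B$ we construct a set $A_B\subseteq J^i$ and a *dictionary*. The dictionary assigns a sequence of examples $\omega_B(z)$, filling $B$, to each *letter* $z\in\{\bot\}\cup(A_B\times\{0,1\})$. We call these sequences words. The construction at level $i$ uses only $j_1,\dots,j_i$ and auxiliary randomness. It has four properties.

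1. The word $\omega_B(x,y)$ contains a distinguished copy of $(x,y)$, called its *probe*. Every other example in any word is negative and left of $J^i$, or positive and right of $J^i$.
2. The words $\omega_B(x,0)$ and $\omega_B(x,1)$ have their probes at the same position and agree before it.
3. All streams formed by choosing one word for each level-$i$ block have the same summaries at levels $1,\dots,i$.
4. For each $B$, $\Pr[x^\star\notin A_B]\le i/(2D)$.

At level 0, take $A_B=[R]$ and

$$\omega(x,0)=(x,0)(n,1),\qquad\omega(x,1)=(x,1)(0,0),\qquad\omega(\bot)=(0,0)(n,1).\tag{3}$$

*The induction step.* Fix a level-$i$ block $B$. Write $r=r_i$ and number its slots $1,\dots,r$. By property 3, the lower summaries are fixed, so $h_s$ depends only on the letter placed in slot $s$. Let $g_s(z)=h_s(z)-h_s(\bot)$.

Let $I_1,\dots,I_r$ be the subintervals of $J^{i-1}$ from left to right, and put $I_k=\emptyset$ for $k\notin[r]$. Define

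$$\Gamma^y_{s,k}=\{0\}\cup\{g_s(x,y):x\in A_s\cap I_k\}.$$

Give each slot an independent uniform color $\chi_s\in\{0,1\}$. With $e_0=-1$ and $e_1=1$, define the sumsets

$$
\Sigma^y(s,k)=\sum_{s\le s'\le r,\ \chi_{s'}=y}\Gamma^y_{s',\,k+e_y(s'-s)},
$$

where an empty sum is $\{0\}$. Each is contained in a translate of the set of possible summaries, so it has at most $2^{S_i}$ elements. Put

$$P^y(s,k)=\Sigma^y(s+1,k+e_y).$$

Draw a uniform slot $\tau$, and abbreviate $P^y=P^y(\tau,j_i)$. Every element of $P^0$ can be produced by filling the color-0 slots after $\tau$ with $\bot$ or with negative letters left of $J^i$. Likewise, every element of $P^1$ can be produced in the color-1 slots after $\tau$ with $\bot$ or with positive letters right of $J^i$.

Draw $\sigma^y$ uniformly from $P^y$ for $y=0,1$, and set

$$A_B=\{x\in A_\tau\cap J^i:\ \sigma^y-g_\tau(x,y)\in P^y\text{ for both }y\}.$$

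In the word $\omega_B(z)$, the slots before $\tau$ carry $\bot$ and slot $\tau$ carries $z$. The later slots are filled as follows.

- If $z=\bot$, the slots of each color $y$ produce $\sigma^y$.
- If $z=(x,y)$, the slots of color $y$ produce $\sigma^y-g_\tau(x,y)$, and the others produce $\sigma^{1-y}$.

Every word has summary $\sum_s h_s(\bot)+\sigma^0+\sigma^1$. Properties 1–3 follow.

*Property 4.* Define

$$\ell^y(s,k)=\log\frac{|P^y(s,k)+\Gamma^y_{s,k}|}{|P^y(s,k)|}.$$

Let $P$ and $\Gamma$ be finite sets with $0,g\in\Gamma$, and let $\sigma$ be uniform on $P$. Since $P\cup(P+g)\subseteq P+\Gamma$,

$$
\Pr[\sigma-g\notin P]=\frac{|P\cup(P+g)|-|P|}{|P|}\le\min\Big\{1,\frac{|P+\Gamma|}{|P|}-1\Big\}\le\log\frac{|P+\Gamma|}{|P|}.
$$

The last step uses $\min\{1,\rho-1\}\le\log\rho$ for $\rho\ge1$. Thus a given point of $A_\tau\cap J^i$ is excluded from $A_B$ with probability at most $\ell^0(\tau,j_i)+\ell^1(\tau,j_i)$ over the choice of $\sigma^0,\sigma^1$.

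Condition on the construction through level $i-1$. Let $f^y(s,k)=\mathbb E_\chi\log|\Sigma^y(s,k)|$, which lies in $[0,S_i]$. The set $\Sigma^y(s,k)$ equals $P^y(s,k)+\Gamma^y_{s,k}$ if $\chi_s=y$, and equals $P^y(s,k)$ otherwise. Since $\chi_s$ is independent of the later colors,

$$\mathbb E_\chi\,\ell^y(s,k)=2\big[f^y(s,k)-f^y(s+1,k+e_y)\big].$$

The sum over $(s,k)\in[r]^2$ telescopes along $2r-1$ diagonals, so it is at most $4rS_i$. The pair $(\tau,j_i)$ is uniform on $[r]^2$ and independent of the colors. Hence

$$\Pr[x^\star\in A_\tau\setminus A_B]\le8S_i/r\le1/(2D).$$

The slot $\tau$ is independent of $x^\star$ and of the lower construction, so $\Pr[x^\star\notin A_\tau]\le(i-1)/(2D)$. Adding the two bounds proves property 4.

*Conclusion.* At level $D$ we have $J^D=\{x^\star\}$. By property 4, there is an outcome in which at least $M/2$ epochs have $A_B=\{x^\star\}$. Fix it. For each $y\in\{0,1\}$, form a stream that uses $\omega_B(x^\star,y)$ in these epochs and $\omega_B(\bot)$ in the others.

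By property 1, this stream is realizable with $\theta=x^\star-y$. By properties 2 and 3, the sketch makes the same guess at corresponding probes of the two streams. The labels differ there, so one of the streams causes at least $M/4$ wrong guesses. ∎

## C Appendix: Constructions

### C.1 Proof of Theorem 2

*The algorithm.* Write $x$ in mixed radix, with digits $j_i\in[r_i]$ and the most significant digit first. Level $i$ holds a flag for each pair $(k,y)\in[r_i]\times\{0,1\}$, initially off. A digit $k$ is *mixed* at level $i$ if both of its flags are on. An input is *active* at level $i$ if its first $i-1$ digits are mixed at their respective levels. On receiving $y$, turn on flag $(j_i,y)$ at each level where $x$ was active.

At level $i$, let $\mathrm{lo}$ be the largest digit with a negative flag, or $0$ if there is none. Let $\mathrm{hi}$ be the smallest digit with a positive flag, or $r_i+1$ if there is none.

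By induction on $i$, all inputs ever active at level $i$ share their first $i-1$ digits. Indeed, given this, realizability implies $\mathrm{lo}\le\mathrm{hi}$, so at most one digit at level $i$ is ever mixed. No digit at level $L$ is mixed, since that would give one input both labels.

To predict, find the first level $i$ at which $j_i$ is not mixed, and output $\mathbb 1[j_i>(\mathrm{lo}+\mathrm{hi})/2]$. If $\mathrm{lo}=\mathrm{hi}$, that digit is mixed and differs from $j_i$, so the prediction is correct. Otherwise, an error at least halves the integer $\mathrm{hi}-\mathrm{lo}$, which never increases. Level $i$ therefore accounts for at most $1+\log(r_i+1)\le2+\log r_i$ errors.

*The network.* Give each flag $(k,y')$ one plastic synapse $w$, initially zero, onto its own neuron. Feedback clamps this neuron to $\mathbb 1[y=y']$, which is $\mathrm{ReLU}(y)$ or $\mathrm{ReLU}(1-y)$. The presynaptic activity is $1+e$, where the bit $e$ indicates that $x$ is active at this level with digit $k$. For each label, add a reference synapse $w_{\rm ref}$ of the same kind with $e=0$. This gives $N_i=2r_i+2$.

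Use $\alpha=1$ for Hebb's rule and $\alpha=1/(2T)$ for Oja's rule. Let $v=(w-w_{\rm ref})/\alpha$. On an example with label $y'$, the two rules give $v\leftarrow v+e$ and $v\leftarrow(1-\alpha)v+e$, respectively. Other examples leave $v$ unchanged. Thus $v=0$ while the flag is off, and $v\ge1/2$ once it is on.

The neuron's forward activity is $o=(1+e)w$, and $0\le w\le2T$. Fixed ReLU units recover the weight and the flag through

$$w=o-\tfrac12\mathrm{ReLU}\big(o-2T(1-e)\big),\qquad \text{flag}=\mathrm{ReLU}(2v)-\mathrm{ReLU}(2v-1).$$

The digits, the bits $e$ and the prediction are computed by Boolean circuits of polynomial size, and hence by fixed ReLU layers. Nonplastic identity connections carry signals past the plastic layers.

The functions $F$ and $G_i$ depend on the weights only through the flags, and they change by at most 1 when flags change. Reachable states with different flags are at distance at least $\alpha/4\ge1/(8T)$. Weights and updates are at most $2T$, and decay factors lie in $[0,1]$. The network therefore has scale $8T$. ∎

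### C.2 Proof of Proposition 3

Parts (a) and (b) implement the halving algorithm [13]. Maintain integers $\mathrm{lo}\le\theta<\mathrm{hi}$, initially $0$ and $n$, and predict $\mathbb 1[2x>\mathrm{lo}+\mathrm{hi}]$. After an error, moving the appropriate endpoint to $x$ at least halves the gap. The gap is always at least 1, so there are at most $\log n$ errors. For an integer $m$, fixed units compute $\mathbb 1[m>0]=\mathrm{ReLU}(m)-\mathrm{ReLU}(m-1)$.

(a) Two synapses hold $\mathrm{lo}+1$ and $\mathrm{hi}+1$ and share the presynaptic activity $a=x+1$. A fixed circuit computes $a^2$. The prediction tests whether

$$2a^2-(\mathrm{lo}+1)a-(\mathrm{hi}+1)a>0.$$

Feedback sets the two postsynaptic activities to $\mathrm{ReLU}(\hat y-y)$ and $\mathrm{ReLU}(y-\hat y)$. With $\alpha=1$, Oja's rule gives $w\leftarrow a$ when $b=1$ and leaves $w$ unchanged when $b=0$. This is the required update.

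(b) Two synapses hold $-\mathrm{lo}$ and $\mathrm{hi}$. Their presynaptic neurons have forward activity 1, and feedback sets them to $1-y$ and $y$. The postsynaptic neurons also receive $\pm x$ through fixed synapses, so their activities are $\mathrm{ReLU}(x-\mathrm{lo})$ and $\mathrm{ReLU}(\mathrm{hi}-x)$. The prediction tests whether the first exceeds the second. Hebb's rule with $\alpha=-1$ gives $\mathrm{lo}\leftarrow\max(\mathrm{lo},x)$ on negative examples and $\mathrm{hi}\leftarrow\min(\mathrm{hi},x)$ on positive ones.

(c) This is a standard margin argument. Let $\psi(x)$ be the indicator vector of the $d$ nonempty binary prefixes of $x$. Define $v_\theta$ as follows. For each nonempty prefix of $\theta$, flip its last bit, and give the resulting string weight $+1$ if it ends in 1 and $-1$ otherwise. Give the full string $\theta$ weight $-1$, and all remaining strings weight 0. Then $\langle v_\theta,\psi(x)\rangle=2y-1$, and the squared Euclidean norms are $d+1$ and $d$.

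By the Johnson–Lindenstrauss lemma (see [14]), any $m$ vectors admit a linear map to dimension $O(\varepsilon^{-2}\log m)$ that changes each inner product $\langle u,v\rangle$, including those with $u=v$, by at most $\varepsilon\|u\|_2\|v\|_2$. Apply it to all $\psi(x)$ and $v_\theta$ with $\varepsilon=1/(2d+2)$, and double the image of $v_\theta$. We obtain features $\phi$ of dimension $O(d^3)$ and a vector $v$ with

$$(2y-1)\langle v,\phi(x)\rangle\ge1,\qquad\|\phi(x)\|_2^2\le2d,\qquad\|v\|_2^2\le8(d+1).$$

Starting from $w=0$, hinge-loss descent with unit step adds $(2y-1)\phi(x)$ whenever $(2y-1)\langle w,\phi(x)\rangle<1$. After $k$ updates, $\langle w,v\rangle\ge k$ and $\|w\|_2^2\le k(2+2d)$. Cauchy–Schwarz gives $k\le16(d+1)^2$. The output $(1+\langle w,\phi(x)\rangle)/2$, clipped to $[0,1]$, equals $y$ whenever there is no update. ∎

## D Appendix: Proof of the Fixed-Distribution Bound

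Let $D=L$, $q=16D^2SM$ and $r_i=q^{2^{D-i}}$. Then $\prod_i r_i=R$, and there are $m_i=Mr_i/q$ blocks at level $i$. By Lemma 5, it suffices to force $M/4$ expected wrong guesses from every layered sketch with sizes at most $S$.

*The distribution.* Identify the points of $[R]$ with digit strings, as in Appendix B. Draw a uniform $x^\star=(j_1,\dots,j_D)$ and an independent uniform bit $c$.

A *level-$i$ letter* is either $\bot$ or a string of digits in positions $i+1,\dots,D$ together with a label. For a letter $\zeta$, let $\zeta^y$ equal $\zeta$ if its label is $y$, and $\bot$ otherwise. Let $k\cdot\zeta$ be the result of prepending the digit $k$, with $k\cdot\bot=\bot$.

We assign a letter $\zeta_B$ to each block, from the top level down. Every epoch carries the empty string with label $c$. For a level-$i$ block $B$, let $\mu_B$ be the unconditional law of $\zeta_B$. Draw fresh independent letters $\xi_{B,k}\sim\mu_B$ for $k\in[r_i]$. Slot $k$ carries

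$$
k\cdot\xi_{B,k}^0\ \text{ if }k<j_i,\qquad k\cdot\zeta_B\ \text{ if }k=j_i,\qquad k\cdot\xi_{B,k}^1\ \text{ if }k>j_i.
$$

Finally, replace each level-0 letter by its pair from (3).

A fresh letter introduced at level $i$ later receives the prefix $j_1,\dots,j_{i-1}$. Unless it is $\bot$, it therefore becomes a negative example left of $x^\star$ or a positive example right of $x^\star$. The letter of each epoch becomes a probe $(x^\star,c)$. The stream is realizable with $\theta=x^\star-c$.

Let $\Omega_i$ consist of $c$, the digits $j_{i+1},\dots,j_D$, and all $\xi$ drawn at levels above $i$. It determines the letters of the level-$i$ blocks, and $\Omega_D=c$.

**Claim.** On an extension of the probability space, there is for each $i$ a random variable $V_i$ independent of $\Omega_i$ that lists:

- values for $j_1,\dots,j_i$;
- values for all summaries of levels at most $i$;
- a word $\omega_B(\zeta)$ for every level-$i$ block $B$ and level-$i$ letter $\zeta$.

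With probability at least $1-i/(4D)$ it is *correct*, meaning that the listed values are the true ones and every block $B$ contains $\omega_B(\zeta_B)$.

*Proof of the claim.* For $V_0$, use (3). Suppose $V_{i-1}$ has been constructed. Fill each slot with the word that $V_{i-1}$ lists for its letter, and evaluate the $h_s$ using the listed summaries. This gives a word $W_B$ and a summary $U_B$ for each level-$i$ block. They are the true ones whenever $V_{i-1}$ is correct.

Condition on $V_{i-1}$, which does not change the law of $\Omega_{i-1}$. Fix $B$, and let $g_k(\zeta)$ be the contribution of slot $k$ with letter $k\cdot\zeta$, minus its contribution with $\bot$. Then $g_k(\zeta)=g_k(\zeta^0)+g_k(\zeta^1)$. Given $j_i=j$, the summary $U_B$ is a constant plus $Z_B^0+Z_B^1$, where

$$
Z_B^0=\sum_{k<j}g_k(\xi_{B,k}^0)+g_j(\zeta_B^0),\qquad Z_B^1=g_j(\zeta_B^1)+\sum_{k>j}g_k(\xi_{B,k}^1).
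$$

Let $\eta_j$ be the entropy of $\sum_{k\le j}g_k(\xi_{B,k}^0)$. We have $\eta_0=0$ and $\eta_j\le S$. The letter $\zeta_B$ is independent of the $\xi_{B,k}$ and has the same law, so

$$I(\zeta_B;Z_B^0)=\eta_j-\eta_{j-1}.$$

The average over $j$ is at most $S/r_i$. Summing from the right gives the same bound for $Z_B^1$.

Given $j_i$ and $\Omega_i$, the $2m_i$ variables $Z_B^y$ are independent, and the law of each depends on $\Omega_i$ only through $\zeta_B$. By subadditivity of entropy, their joint information about $\Omega_i$ is at most the sum of the individual terms. The pair $(V_{i-1},j_i)$ is independent of $\Omega_i$. Thus, for $Y=(V_{i-1},j_i,(U_B)_B)$,

$$I(\Omega_i;Y)\le\frac{2m_iS}{r_i}=\frac1{8D^2}.\tag{4}$$

We next attach dictionaries without adding information. Given $(\Omega_i,V_{i-1},j_i)$, the pairs $(W_B,U_B)$ are independent across blocks. Given $(\Omega_i,Y)$, the words $W_B$ are therefore independent, and the law of $W_B$ is a function $\kappa_B(Y,\zeta_B)$. Define $\kappa_B$ as a fixed law on paired words for arguments of probability zero.

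Set $\omega_B(\zeta_B)=W_B$, and draw every other entry $\omega_B(\zeta)$ independently from $\kappa_B(Y,\zeta)$. The conditional law of all the dictionaries is $\bigotimes_{B,\zeta}\kappa_B(Y,\zeta)$, which depends only on $Y$. Hence $Y'=(Y,(\omega_B)_B)$ also satisfies (4). It is correct whenever $V_{i-1}$ is.

By Pinsker's inequality, the law of $(\Omega_i,Y')$ is within total variation distance $1/(4D)$ of the product of its marginals. For each value of $\Omega_i$, maximally couple $Y'$ with a variable $V_i$ that has the unconditional law of $Y'$. Then $V_i$ is independent of $\Omega_i$, and $\Pr[V_i\ne Y']\le1/(4D)$. This proves the claim.

*Conclusion.* The variable $V_D$ is independent of $c$. With probability at least $3/4$, it lists $x^\star$ and all summaries correctly. Any function of $x^\star$ and the summaries therefore equals $c$ with probability at most $1/2+1/4$.

Consider the guess at the probe of one epoch. The examples before the probe in that epoch are determined by $x^\star$ and by that epoch's variables $\xi$. These variables are independent of the triple consisting of $c$, $x^\star$ and the summaries of earlier epochs. Once they are fixed, the guess is a function of $x^\star$ and those summaries, so it is wrong with probability at least $1/4$. Summing over the $M$ epochs proves Theorem 4. ∎
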